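# Weighted QMIX on Random Games: No Choice of α Does Much Better Than Guessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted QMIX projects a joint action value function onto the monotonic class of QMIX, giving a small weight $\alpha$ to unpromising joint actions. We ask what this weighting achieves on a typical game, rather than on a hand-built matrix. For $n$ agents with two actions each and independent Gaussian payoffs, we prove that the agents select the optimal joint action with probability at most $2^{-n+o(n)}$. A blind guess succeeds with probability $2^{-n}$. The bound holds for both the Idealised Central and the Optimistic Weighting, uniformly in $\alpha$, with exact values and exact optimisation. The payoff obtained is a vanishing fraction of the optimum. We also show that unweighted QMIX finds a planted optimum once its height reaches $2^{n/4+o(n)}$, and that neither weighting lowers this exponent. In contrast, there is a weighting that differs from uniform by only $2^{-n/2+o(n)}$ and recovers the optimum with high probability. This exponent is also sharp.

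## 1 Introduction

QMIX [1] obtains decentralised policies by fitting joint action values with a monotonic function of per-agent utilities. The fit can lead the agents to a poor joint action. Rashid et al. [2] proposed to correct this by weighting the squared error. Their Idealised Central Weighting emphasises the optimal joint action, and their Optimistic Weighting emphasises underestimated ones. All other joint actions receive weight $\alpha$. Their Theorems 1 and 2 state that a small enough $\alpha$ gives the correct argmax.

Tao et al. [3] recently exhibited a matrix game on which central weighting fails for every $\alpha$. One example does not show whether such failures are rare, or whether the weighting still removes most of the error of QMIX. We therefore ask: **on a game drawn at random, how much does the weighting help?**

With many agents, it hardly helps at all. We prove three results.

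1. For every $\alpha$, both weightings improve on blind guessing by at most a subexponential factor (Theorem 1).
2. A large action gap does not rescue them. They miss a planted optimum that exceeds every other payoff by an exponential factor, essentially up to the height at which unweighted QMIX finds it (Theorem 2).
3. The fault lies in where the weight is placed. An exponentially weak weighting, spread over all joint actions, can steer the agents to any target (Theorem 3).

However heavily one payoff is weighted, its effect on the loss of a policy that disagrees with it in $d$ agents is at most about $2^d$. The remaining payoffs separate the losses of competing policies by about $2^{n/2}$ or more. The optimum is therefore chosen only if it was already nearly the best within Hamming distance about $n/2$. By the Plotkin bound from coding theory, very few joint actions have this property. Most of the technical work goes into proving the separation uniformly as $\alpha\to0$.

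## 2 Background

We use the idealised tabular setting of [2]. The projection there acts on each state separately, so we omit the state. The joint action space is $\mathbf U=\{-1,1\}^n$, with size $N=2^n$ and Hamming distance $d$. A *game* is a function $Q:\mathbf U\to\mathbb R$. Write $\chi_a(u)=u_a$ and
$$\rho=\sqrt{n\log_2 n}.$$

The class $\mathcal Q^{mix}$ consists of the functions $f(Q_1(u_1),\dots,Q_n(u_n))$ with $f$ nondecreasing in each argument. For $v\in\mathbf U$, write $u\preceq_v u'$ if $v_au_a\le v_au'_a$ for every agent $a$. Let $K_v$ be the convex cone of functions that are nondecreasing for $\preceq_v$. These are exactly the functions representable when each agent $a$ prefers $v_a$, so $\mathcal Q^{mix}=\bigcup_vK_v$.

### 2.1 Weighted QMIX

The weighted projection is
$$\Pi_wQ=\operatorname*{argmin}_{q\in\mathcal Q^{mix}}\sum_u w(u)\,(Q(u)-q(u))^2 .$$
For $\alpha\in(0,1]$, the two weightings of [2] are:

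- **Central:** $w(u)=1$ at the optimum $u^*=\operatorname{argmax}Q$, and $w(u)=\alpha$ elsewhere.
- **Optimistic:** $w(u)=1$ if $q(u)<Q(u)$, and $w(u)=\alpha$ otherwise.

As in the proofs of [2], the optimistic weight is evaluated at the candidate $q$. Taking $\alpha=1$ gives the QMIX projection.

Call $v$ **greedy** if some member of $\Pi_wQ$ lies in $K_v$, and let $G_w(Q)$ be the set of greedy joint actions. This set contains everything the agents could execute, under any choice of minimiser, utilities or tie-breaking. Every $q\in K_v$ is maximised at $v$. Hence $\operatorname{argmax}\Pi_wQ=\{u^*\}$ is possible only if $u^*$ is greedy.

## 3 The Weighted Projection

Throughout, $Z$ denotes a game with independent $\mathcal N(0,1)$ payoffs. Its maximum is $(1+o(1))\sqrt{2n\ln2}$ with probability tending to one.

The projection compares $N$ regressions, one for each cone $K_v$. The agents execute a $v$ whose regression has the smallest loss.

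### 3.1 Properties of $\Pi_w$

**Fitting the optimum well does not make it greedy.** Consider the game on the left.
$$\begin{pmatrix}10&9\\11&0\end{pmatrix}\qquad\qquad\begin{pmatrix}11&9\\11&0\end{pmatrix}$$
The table on the right is monotonic and has loss $\alpha$ under either weighting. If the row agent prefers the second row, then the second column alone costs at least $81\alpha/2$. So the optimum is not greedy for any $\alpha$. This is the kind of failure reported in [3].

The example also locates the gap in the proofs of [2]. The exact minimiser sets both entries of the first column to $(11+10\alpha)/(1+\alpha)<11$. Proposition 1 of [2] asserts that no maximiser of the fit is underestimated. Its proof raises a single maximal entry, which can leave $\mathcal Q^{mix}$ when the maximum is tied.

**One payoff has limited influence.** A function in $K_v$ can be raised at $u$ by also raising the joint actions above $u$. This changes only $2^{d(u,v)}$ entries, and the resulting overestimates carry the small weight (Proposition 6).

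**Few cones come close to winning.** Divide the loss by $\alpha$. In every Hamming ball, only $2^{O(\rho)}$ cones have loss within $2^{n/2-\rho}$ of the best in that ball, with high probability (Proposition 4). The constants do not depend on $\alpha$.

## 4 Weighted QMIX on Random Games

All statements hold for $n\ge n_0$, where $n_0$ is an absolute constant. In particular, $\alpha$ may depend on $n$ in any way. Proofs are in Appendix B.

### 4.1 Central and Optimistic Weightings

**Theorem 1.** *Let $w$ be the Central or Optimistic Weighting, with any $\alpha\in(0,1]$. For every integer $k\ge1$,*
$$\Pr\big[G_w(Z)\text{ contains one of the }k\text{ best joint actions}\big]\le k\,2^{-n+13\rho}.$$
*Moreover, with probability $1-o(1)$, every greedy joint action has payoff at most $5(n\log_2n)^{1/4}$.*

The sufficient condition proposed in [2] is that $\alpha$ be below the squared action gap, divided by $N$ times the squared range. For $\alpha=4^{-n}$ this holds with probability tending to one, yet Theorem 1 applies. By a union bound, tuning $\alpha$ to the game from a fixed list of $2^{o(n)}$ values also leaves the success probability at most $2^{-n+o(n)}$.

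Bootstrapping does not help. The operator $\mathcal T_w^*$ of [2] updates an unrestricted value function by evaluating it at the agents' greedy action.

**Corollary 1.** *Consider the one-state problem with reward $Z$ and discount $\gamma\in(0,1)$, under either weighting and any $\alpha$. With probability $1-o(1)$, $Q^*$ is not a fixed point of $\mathcal T_w^*$, and every greedy policy after the first update earns at most an $O((\log n/n)^{1/4})$ fraction of the optimal return.*

### 4.2 A Planted Optimum

The best two payoffs of $Z$ are close together. To show that this is not the cause of the failure, fix $z\in\mathbf U$ and let $Z_{z,h}$ be $Z$ with its payoff at $z$ replaced by $h$.

**Theorem 2.**

*(a) For either weighting, any $\alpha\in(0,1]$ and any $h\ge n$,*
$$\Pr[z\in G_w(Z_{z,h})]\le h^4\,2^{-n+12\rho}.$$

*(b) If $h\ge n2^{n/4}$, then with probability $1-o(1)$, $z$ is the only greedy action of unweighted QMIX, and of the Central Weighting with any $\alpha$.*

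The threshold for QMIX is thus $h=2^{n/4+o(n)}$, and neither weighting improves its exponent.

Dividing by $h$ gives another reading. The game that pays 1 at $z$ and 0 elsewhere is monotonic, so QMIX solves it exactly. Add Gaussian noise of standard deviation $2^{-n/5}$ to its zero payoffs. Both weightings now miss $z$ with high probability, although the action gap is almost the entire range of the game.

### 4.3 A Diffuse Weighting

For a target $z$, define
$$w_z(u)=\frac{1+n^22^{-n/2}\,Z(u)\sum_az_au_a}{1+n^42^{-n/2}}.$$
This slightly emphasises good payoffs near $z$ and bad payoffs far from it.

**Theorem 3.**

*(a) With probability $1-o(1)$, simultaneously for all $z$, the weighting $w_z$ takes values in $[1-2n^42^{-n/2},1]$ and $G_{w_z}(Z)=\{z\}$.*

*(b) With probability at least $1-2^{-n+13\rho}$, no weighting with values in $[1-2^{-n/2-2\rho},1]$ makes $u^*$ greedy, even if it is chosen with full knowledge of $Z$.*

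Like the Idealised Central Weighting, $w_{u^*}$ requires knowing the optimum, so it is not a practical algorithm. It shows that the same information suffices when the weight is placed differently.

## 5 Conclusions and Future Work

On Gaussian games with many agents, the two weightings of Weighted QMIX do not improve the exponential rate of blind guessing. They also do not lower the exponent at which a planted optimum becomes visible. A diffuse weighting succeeds with an exponentially small departure from uniformity.

Our results concern exact projection, uniform visitation, two actions per agent and independent payoffs. The constants are not optimised, and the bounds are uninformative at the team sizes of current benchmarks. Larger action sets and correlated payoffs remain open, as does whether the factor $2^{13\rho}$ can be made polynomial.

## Broader Impact

This work is theoretical. It shows that the idealised guarantee for Weighted QMIX should not be used to certify a learned policy. It does not dispute the empirical gains reported on structured tasks.

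## Appendix A. Related Work

Mahajan et al. [4] construct games on which QMIX learns a suboptimal policy. Wan et al. [5] study stable greedy actions, and find that the weight required in their scheme grows exponentially with the number of agents. Mei et al. [6] and Huang et al. [7] propose other weightings. Theorems 1 and 2 concern the two weightings of [2].

**Relationship to stable points.** The closest result is that of Tao et al. [3]. They note that the fitted function can have maximisers that the agents do not select, and give a matrix whose optimum is unstable under Centrally-Weighted QMIX for every $\alpha$. When the current greedy action is $u^*$, their weighting is the Idealised Central Weighting. Theorem 1 therefore shows that, under uniform visitation, this instability occurs on all but a $2^{-n+o(n)}$ fraction of Gaussian games.

**Relationship to other random models.** Li et al. [8] draw optimal actions at random across many joint states and bound how many of them locally conditioned utilities can represent. Our problem has one state, and its optimal policy is representable. The failure comes from the objective.

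**Relationship to isotonic regression.** The QMIX projection is isotonic regression with unknown coordinate orders. Estimation risk for known and unknown orders is studied in [9, 10], whereas we ask which order is selected. The optimistic loss is the asymmetric squared loss of [11]. Parts (i)–(iii) of Proposition 1 are standard optimality facts [12], and the derivative formula used for Theorem 3 is familiar from [13].

**Relationship to isolation lemmas.** Proposition 4 adapts the idea behind isolation and winner-gap lemmas for random linear objectives [14, 15, 16]. Our objectives are nonlinear, and Propositions 2 and 3 supply the lower bound on their slope that this idea needs.

## Appendix B. Proof of Theorems

Put $\lambda=1/\alpha\ge1$ and divide all losses by $\alpha$. Write $x_\pm=\max(\pm x,0)$ and
$$L_v(Q)=\min_{q\in K_v}\sum_u\ell_u\big(Q(u)-q(u)\big).$$
We consider two types of loss.

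- Type $O$: $\ell_u(r)=\ell(r):=\lambda r_+^2+r_-^2$ for all $u$. With $\lambda=1$, this is the *unweighted* loss.
- Type $C_z$, for a fixed $z$: $\ell_z(r)=\lambda r^2$, and $\ell_u(r)=r^2$ for $u\ne z$.

The greedy actions are the minimisers of $v\mapsto L_v(Q)$, with type $O$ for the Optimistic Weighting and type $C_{u^*}$ for the Central Weighting. The same definitions apply on subcubes.

The minimiser in a given cone is unique, and we call it the *fit*. It takes values in $[\min Q,\max Q]$, since clipping preserves the constraints and reduces the loss. The function $L_v$ is convex, and
$$L_v(Q+p)\le L_v(Q)\qquad\text{for all }p\in K_v.\tag{1}$$

All implied constants are absolute. Let $\bar\Phi$ be the standard Gaussian upper tail. We use the following standard facts.

- $\mathbb E\|Z\|_\infty^4=O(n^2)$ and $\Pr[\|Z\|_\infty\ge n]\le2Ne^{-n^2/2}$. Also $|(\ln\bar\Phi)'(x)|\le1+|x|$.
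- *Gaussian concentration.* A 1-Lipschitz function of $Z$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- *Paley–Zygmund.* If $X\ge0$, then $\Pr[X\ge\mathbb EX/2]\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$.
- *Sauer–Shelah* [17]. A subset of $\mathbf U$ with more than $\sum_{i<k}\binom ni$ elements *shatters* some $k$ coordinates, meaning that it realises every sign pattern on them.
- *Plotkin* [18]. For an integer $1\le D\le n/2$, a subset of $\mathbf U$ with pairwise distances at least $D$ has at most $4D\,2^{n-2D}$ elements.

**Proposition 1.** *Let $K$ be a cone defined by constraints of the form $q(u)\le q(u')$. Let $q$ be the type $O$ fit of $Q$ in $K$, and set $r=Q-q$ and $g=\lambda r_+-r_-$.*

*(i) For every level set $V$ of $q$ and every $p\in K$, we have $\sum_Vgp\le0$. In particular, $\sum_Vg=0$.*

*(ii) For any game $Q'$ and any $q'\in K$, with $r'=Q'-q'$,*
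$$\sum\ell(r')-\sum\ell(r)\ge2\sum g\,(Q'-Q)+\sum\big[\lambda(r'_+-r_+)^2+(r'_--r_-)^2\big].$$

*(iii) With the other payoffs fixed, $g(u)$ is nondecreasing in $Q(u)$.*

*(iv) If $K=K_{\mathbf 1}$ and $\phi=\sum_a\chi_a$, then $-\sum_Vg\phi\ge\sum_V|g|$ on each level set. If also $Q=Z$, then $\mathbb E\sum|g|\ge N/4$.*

*Proof.* (i) Constraints between different level sets are strict, so $q+tp1_V\in K$ for small $t\ge0$. The derivative of the loss at $t=0$ is $-2\sum_Vgp$, and must be nonnegative. Taking $p=\pm1$ gives the equality.

(ii) Apply $x_+^2-y_+^2\ge2y_+(x-y)+(x_+-y_+)^2$ to $(r',r)$ and to $(-r',-r)$. The resulting linear term is $2\sum g(r'-r)$. By (i), $\sum gq=0$ and $\sum gq'\le0$, so this term is at least $2\sum g(Q'-Q)$.

(iii) Let $q'$ be the fit of $Q'$, with corresponding $g'$. Adding (ii) to the same inequality with the roles exchanged gives $\sum(g'-g)(Q'-Q)\ge0$.

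(iv) The function $\phi$ increases by 2 along each upward edge, so $\phi+\operatorname{sign}g\in K_{\mathbf1}$. Apply (i) to it. Next, on each of the $N/2$ disjoint edges $u\prec u'$ in direction 1,
$$|g(u)|+|g(u')|\ge|r(u)|+|r(u')|\ge(Z(u)-Z(u'))_+ .$$
The right side has mean $1/\sqrt\pi>1/2$. ∎

The next proposition says that the constraints of a single agent have a substantial cost, for every $\lambda$.

**Proposition 2.** *For type $O$, let $\Gamma_n\ge0$ be the decrease in $L_{\mathbf1}(Z)$ when the half-cubes $u_1=1$ and $u_1=-1$ are fitted separately. Then $\mathbb E\Gamma_n\ge Nn^{-9}$ for all $\lambda\ge1$.*

*Proof.* In this proof, write $\langle f\rangle=N^{-1}\mathbb E\sum_uf(u)$ and $\|f\|=\langle f^2\rangle^{1/2}$. Put $\epsilon=(\mathbb E\Gamma_n/N)^{1/2}$.

Let $q,r,g$ belong to the fit in $K_{\mathbf1}$. Let $q^a,r^a,g^a$ belong to the fit without the edge constraints in direction $a$. Apply Proposition 1(ii) in this larger cone, with $Q'=Q=Z$. By symmetry between the agents, for every $a$,
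$$\sqrt\lambda\,\|r_+-r^a_+\|\le\epsilon,\qquad\|r_--r^a_-\|\le\epsilon,\qquad\|q-q^a\|\le2\epsilon.\tag{2}$$

*Step 1: $g$ and $g^1$ are far apart.* Proposition 1(iv) and symmetry give $\langle-g\chi_1\rangle\ge1/(4n)$. Since $g^1$ sums to zero on each half-cube, $\langle g^1\chi_1\rangle=0$. Hence $\langle|g-g^1|\rangle\ge1/(4n)$. Both functions sum to zero, so
$$\langle(g-g^1)_+\rangle\ge\frac1{8n}.\tag{3}$$

*Step 2: if $\epsilon$ is small, then $q$ is nearly constant.* Let $\Delta_af(u)$ be the value of $f$ with $u_a$ set to $1$, minus its value with $u_a$ set to $-1$. Since $\Delta_aq\ge0$, (2) gives $\|(\Delta_aq^a)_-\|\le4\epsilon$. The two halves of $q^a$ are independent and identically distributed, so
$$\|q^a-\mathbb Eq^a\|^2=\tfrac12\|\Delta_aq^a\|^2=\|(\Delta_aq^a)_-\|^2\le16\epsilon^2.$$
Thus $\|q-\mathbb Eq\|\le\|q-\mathbb Eq^a\|\le6\epsilon$.

Also $\Delta_a\mathbb Eq^a=0$, so $\|\Delta_a\mathbb Eq\|\le4\epsilon$. Let $c=\langle q\rangle$. The Poincaré inequality on the cube gives $\|\mathbb Eq-c\|^2\le\frac14\sum_a\|\Delta_a\mathbb Eq\|^2\le4n\epsilon^2$. Therefore
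$$\|q-c\|=O(\sqrt n\,\epsilon).$$

*Step 3: small positive residuals carry little of $g$.* Since $|q|\le\|Z\|_\infty$, the quantities $|c|$, $\|r_-\|$ and $\langle g_+\rangle=\langle r_-\rangle$ are all $O(\sqrt n)$. Fix $0<\tau\le1/n$. If $0<r(u)<\tau$, then $|q(u)-c|>\tau$ or $|Z(u)-c|\le2\tau$.

The set $\{|q-c|>\tau\}$ is a union of level sets. By Proposition 1(i) and Cauchy–Schwarz,
$$\langle g_+1_{|q-c|>\tau}\rangle=\langle r_-1_{|q-c|>\tau}\rangle\le\|r_-\|\,\|q-c\|/\tau=O(n\epsilon/\tau).$$

For the other case, condition on all payoffs except $Z(u)$. By Proposition 1(iii), $g_+(u)=\psi(Z(u))$ for a nondecreasing $\psi\ge0$. In particular, $\psi(c+2\tau)\bar\Phi(c+2\tau)\le\mathbb E\psi$. Hence
$$\mathbb E\big[\psi\,1_{|Z(u)-c|\le2\tau}\big]\le\Big(\frac{\bar\Phi(c-2\tau)}{\bar\Phi(c+2\tau)}-1\Big)\mathbb E\psi=O(\sqrt n\,\tau)\,\mathbb E\psi .$$
Averaging over $u$ and the other payoffs, and combining the two cases,
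$$\langle g_+1_{r<\tau}\rangle=O(n\tau+n\epsilon/\tau).\tag{4}$$

*Step 4: comparison.* Pointwise,
$$(g-g^1)_+\le g_+1_{r<\tau}+\lambda|r_+-r^1_+|\,1_{r\ge\tau}+|r_--r^1_-|.$$
We have $\lambda1_{r\ge\tau}\le g_+/\tau$. By (2) and Cauchy–Schwarz, the average of the middle term is at most $\epsilon(\langle g_+\rangle/\tau)^{1/2}$, and that of the last term is at most $\epsilon$. Together with (3) and (4), this gives
$$\frac1{8n}\le C\Big(n\tau+\frac{n\epsilon}\tau\Big)$$
for an absolute constant $C\ge1$. Choosing $\tau=1/(16Cn^2)$ yields $\epsilon\ge\tau^2$. Thus $\epsilon^2=\Omega(n^{-8})$. ∎

Let $j=\lceil24\log_2n\rceil+1$. For a given loss, call $Q$ **responsive** if
$$L_v\Big(Q+\delta\sum_{a\in J}v_a\chi_a\Big)\le L_v(Q)-\delta Nn^{-35}\tag{5}$$
for every $v$, every set $J$ of $j$ agents, and every $\delta\in[0,n]$.

**Proposition 3.** *For each loss of type $O$ or $C_z$, the game $Z$ is responsive with probability at least $1-e^{-n^2/3}$.*

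*Proof.* Fix $v$, $J$ and $a\in J$. Let $L_v^J$ be the total loss when the $2^j$ subcubes obtained by fixing the coordinates in $J$ are fitted separately.

Fixing only the coordinates in $J\setminus\{a\}$ gives $2^{j-1}\in[n^{24},2n^{24}]$ subcubes of dimension $m=n-j+1$. The difference $L_v-L_v^J$ is at least the sum of the nonnegative gains from splitting these subcubes in direction $a$. For type $C_z$, discard the subcube containing $z$. The remaining gains are independent copies of $\Gamma_m$, with $\lambda=1$ in the case of type $C_z$.

Comparison with the constant function $\max Z$ shows that $\mathbb E\Gamma_m^2=O(m^24^m)$. By Proposition 2 and Paley–Zygmund, each copy is at least $2^mm^{-9}/2\ge Nn^{-34}$ with probability at least $n^{-21}$. Hence
$$\Pr\big[L_v(Z)-L_v^J(Z)<Nn^{-34}\big]\le(1-n^{-21})^{n^{24}-1}\le e^{-n^2}.$$
Exclude this event for all of the at most $4^n$ pairs $(v,J)$, and exclude $\|Z\|_\infty\ge n$. The total excluded probability is at most $e^{-n^2/3}$.

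The separate fits now lie in $[-n,n]$. Adding $n\sum_{a\in J}v_a\chi_a$ to them produces a member of $K_v$, so
$$L_v\Big(Z+n\sum_{a\in J}v_a\chi_a\Big)\le L_v^J(Z)\le L_v(Z)-Nn^{-34}.$$
This is (5) at $\delta=n$. Convexity gives it on all of $[0,n]$. ∎

Put $\eta=2^{n/2-\rho}$. For a Hamming ball $B$, let
$$M_B(Q)=\Big\{v\in B:\ L_v(Q)\le\min_{v'\in B}L_{v'}(Q)+2\eta\Big\}.$$

**Proposition 4.** *For each loss of type $O$ or $C_z$, with probability at least $1-4^{-n}$, every Hamming ball satisfies $|M_B(Z)|\le2^{9\rho}$.*

*Proof.* Let $k=\lceil8n/\rho\rceil$ and $\delta=3\eta n^{35}/N\le n$. Fix a ball $B$ and a set $I$ of $k$ agents. Decompose orthogonally
$$Z=Z^\perp+\sum_{a\in I}t_a\chi_a .$$
The $t_a$ are independent $\mathcal N(0,1/N)$ variables, independent of $Z^\perp$. Condition on $Z^\perp$ and write $Z_t$ for the game. Let $T$ be the set of $t$ for which $Z_t$ is responsive and $M_B(Z_t)$ shatters $I$.

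We claim that two points $t,t'\in T$ cannot differ by at least $\delta$ in $j$ coordinates. Suppose they do. By shattering, some $v\in M_B(Z_t)$ has $v_a(t'_a-t_a)\ge0$ for all $a\in I$. By (1) and (5),
$$\min_BL(Z_{t'})\le L_v(Z_{t'})\le L_v(Z_t)-3\eta\le\min_BL(Z_t)-\eta .$$
Exchanging $t$ and $t'$ gives a contradiction.

If $T$ is nonempty, fix one of its points. Every member of $T$ is within $\delta$ of that point in at least $k-j$ coordinates. A given interval of length $2\delta$ contains $t_a$ with probability at most $\delta\sqrt N=3n^{35}2^{-\rho}$. Therefore
$$\Pr[t\in T]\le2^k\big(3n^{35}2^{-\rho}\big)^{k-j}=2^{-8n+o(n)}.$$

There are at most $(n+1)N$ balls and at most $n^k=2^{o(n)}$ sets $I$. With Proposition 3, the probability that some $M_B(Z)$ shatters $k$ coordinates is at most $4^{-n}$. Otherwise, Sauer–Shelah gives $|M_B(Z)|\le n^k\le2^{9\rho}$. ∎

For $h\ge1$, define the set of *candidates*
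$$S_h(Q)=\big\{u:\ L_u(Q)\le L_v(Q)+8h^22^{d(u,v)}\text{ for all }v\big\}.$$

**Proposition 5.** *On the event of Proposition 4, $|S_h(Z)|\le128\,nh^42^{11\rho}$.*

*Proof.* If $8h^2>\eta$, the bound exceeds $N$. Otherwise, let $D$ be the least integer with $8h^22^D>\eta$. Then $1\le D\le n/2$.

Take $u\in S_h(Z)$, and let $B$ be the ball of radius $D-1$ around it. Every $u'\in S_h(Z)\cap B$ satisfies $L_{u'}\le L_u+\eta\le\min_BL+2\eta$. So $B$ contains at most $2^{9\rho}$ candidates.

Choose a maximal subset of $S_h(Z)$ with pairwise distances at least $D$. The balls of radius $D-1$ around its members cover $S_h(Z)$. By Plotkin's bound, their number is at most
$$2nN4^{-D}\le128\,nh^4N/\eta^2=128\,nh^42^{2\rho}.\qquad∎$$

**Proposition 6.** *Let $Q$ and $Y$ agree except at $u$, with $\|Q\|_\infty,\|Y\|_\infty\le h$. Suppose that $Q$ has a unique maximiser $z$ and that $u\in G_w(Q)$. Then $u\in S_h(Y)$, where $S_h$ is computed with:*

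*(a) the type $O$ loss, if $w$ is Optimistic;*

*(b) the unweighted loss, if $w$ is Central and $z=u$;*

*(c) the type $C_z$ loss, if $w$ is Central and $z\ne u$.*

*Proof.* Let $L$ be the loss named in each case, and let $\tilde L$ be the loss that defines $G_w(Q)$. Since $u$ minimises $\tilde L_v(Q)$, it suffices to prove
$$L_u(Y)\le\tilde L_u(Q)+4h^2,\qquad\tilde L_v(Q)\le L_v(Y)+4h^22^{d(u,v)}.\tag{6}$$
The set $A_v=\{u':u'\succeq_vu\}$ has $2^{d(u,v)}$ elements, and all fits lie in $[-h,h]$.

(a) Take the fit of either game in $K_v$ and reset it to $h$ on $A_v$. It remains in $K_v$. Use it for the other game. The residuals outside $A_v$ are unchanged. Those in $A_v$ lie in $[-2h,0]$, so each costs at most $4h^2$. This proves both inequalities, taking $v=u$ for the first.

(b) For the first inequality, use the fit of $Q$ for $Y$. For the second, take the fit $q$ of $Y$ in $K_v$. Replace it by $Q(u)$ on $A_v$ and by $\min\{q,Q(u)\}$ elsewhere. The result lies in $K_v$ and has zero residual at $u$. Each other point of $A_v$ costs at most $4h^2$. Outside $A_v$, no absolute residual increases, because $Q(u)=\max Q$.

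(c) Use the fit of either game for the other. Only the term at $u$ changes, and that term has weight 1. ∎

**Proof of Theorem 1.** For a game $Y$, define a set $S(Y)$ as follows. In the optimistic case, it is $S_n(Y)$ for type $O$. In the central case, it is the union of the sets $S_n(Y)$ for the unweighted loss and for the types $C_{z_1}$ and $C_{z_2}$, where $z_1,z_2$ are the two best joint actions of $Y$.

In the central case, apply Propositions 4 and 5 to the unweighted loss and to all $N$ losses $C_z$, with a union bound. In either case,
$$\mathbb E|S(Z)|\le384\,n^52^{11\rho}+N(N+1)4^{-n}\le2^{12\rho}.$$

Let $\xi$ be an independent standard Gaussian, and let $Z^u$ be $Z$ with $Z(u)$ replaced by $\xi$. Then $Z^u$ has the law of $Z$ and is independent of $Z(u)$. If the maximiser of $Z$ is not $u$, it is one of the two best joint actions of $Z^u$.

Except with probability $e^{-n^2/3}$, we have $\|Z\|_\infty\le n$ and $|\xi|\le n$. On that event, Proposition 6 shows that every greedy $u$ belongs to $S(Z^u)$. Therefore, for every $x$,
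$$\Pr\Big[\max_{u\in G_w(Z)}Z(u)\ge x\Big]\le\sum_u\Pr[u\in S(Z^u)]\,\bar\Phi(x)+e^{-n^2/3}\le2^{12\rho}\bar\Phi(x)+e^{-n^2/3}.\tag{7}$$
Taking $x=5\sqrt\rho$ and using $\bar\Phi(x)\le e^{-x^2/2}$ proves the payoff bound.

For the rank bound, we may assume $8nk<N$, since it is trivial otherwise. Choose $x$ with $\bar\Phi(x)=8nk/N$. The number of payoffs above $x$ is binomial with mean $8nk$. By the Chernoff bound, it is below $k$ with probability at most $e^{-n}$. By (7), the probability in the theorem is at most
$$8nk\,2^{12\rho-n}+e^{-n}+e^{-n^2/3}\le k\,2^{-n+13\rho}.\qquad∎$$

**Proof of Corollary 1.** The update is $(\mathcal T_w^*\hat Q)(u)=Z(u)+\gamma\hat Q(\hat u)$, where $\hat u$ is the agents' greedy action. Every iterate after the first update therefore differs from $Z$ by a constant, as does $Q^*$. Adding a constant does not change $G_w$. Hence $Q^*$ can be fixed only if $u^*\in G_w(Z)$, and each greedy policy has return $Z(\hat u)/(1-\gamma)$ for some $\hat u\in G_w(Z)$. Apply Theorem 1 and $\max Z=(1+o(1))\sqrt{2n\ln2}$. ∎

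The remaining proofs use one further event. For the unweighted loss, with probability $1-o(1)$,
$$\|Z\|_\infty<n,\qquad L_v(Z)\le4N,\qquad|L_v(Z)-L_{v'}(Z)|\le16\sqrt{nN}\quad\text{for all }v,v'.\tag{8}$$
Indeed, $L_v(Z)\le\sum Z^2\le4N$ with high probability. Also, $\sqrt{L_v(Z)}$ is the distance from $Z$ to $K_v$, so it is 1-Lipschitz, and its mean does not depend on $v$. All $N$ distances are within $2\sqrt n$ of this mean, except with probability $2Ne^{-2n}$.

**Proof of Theorem 2.** (a) Suppose $\|Z\|_\infty<n$. Then $z$ is the unique maximiser of $Q=Z_{z,h}$. If $z$ is greedy, Proposition 6(a) or (b) gives $z\in S_h(Z)$ for a type $O$ loss. For such a loss, symmetry under sign changes of the coordinates gives $\Pr[z\in S_h(Z)]=\mathbb E|S_h(Z)|/N$. By Propositions 4 and 5,
$$\Pr[z\in G_w(Q)]\le128\,nh^42^{11\rho-n}+4^{-n}+e^{-n^2/3}\le h^42^{-n+12\rho}.$$

(b) Work on the event (8), with $L$ unweighted. Take the fit of $Z$ in $K_z$ and raise its value at $z$ to $h$. The result has zero residual against $Q$ at $z$. So the loss of $K_z$ on $Q$ is at most $L_z(Z)$, both unweighted and for type $C_z$.

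Let $v\ne z$, and let $q$ be the unweighted fit of $Q$ in $K_v$. Since $q(v)\ge q(z)$, the points $v$ and $z$ together cost at least $(h-n)^2/2$. Clip $q$ to $[-n,n]$ and use it for $Z$. Those two points now cost at most $8n^2$, and no other term increases. Thus
$$L_v(Q)\ge L_v(Z)+\tfrac12(h-n)^2-8n^2>L_z(Z),$$
by (8) and $h^2\ge n^2\sqrt N$. The type $C_z$ loss is at least the unweighted loss, so $z$ is the only greedy action in both cases. ∎

**Proof of Theorem 3.** (a) Let $L$ be unweighted, and let $r_v$ be the residual of the fit of $Z$ in $K_v$. Define
$$H_{v,a}=\sum_uu_a\,Z(u)\,r_v(u)^2 .$$

*Mean of $H_{v,a}$.* By symmetry, $\mathbb EH_{v,a}=-\kappa v_a$ for some number $\kappa$. We show that $\kappa\ge N/(4n)$.

Take $v=\mathbf1$ and $r=r_{\mathbf1}$. By Proposition 1(i), the fit equals the average of $Z$ on each of its level sets. Almost surely, distinct nonempty subsets of $\mathbf U$ have distinct averages. Since the fit is continuous in $Z$, its level sets are then locally constant. It follows that $\partial r(u)/\partial Z(u)=1-1/|V|$, where $V$ is the level set containing $u$.

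The map $Z\mapsto r$ is 1-Lipschitz, so Gaussian integration by parts applies and gives
$$-n\kappa=\mathbb E\sum_u\phi\,Zr^2=2\,\mathbb E\sum_V\Big(1-\frac1{|V|}\Big)\sum_V\phi\,r\le-\mathbb E\sum_u|r|\le-\frac N4 .$$
The inequalities use Proposition 1(iv) and the fact that $r=0$ on singleton level sets.

*Concentration of $H_{v,a}$.* On $[-n,n]^{\mathbf U}$ we have $|r_v|\le2n$, so $H_{v,a}$ is $8n^2\sqrt N$-Lipschitz there. Composing it with coordinatewise clipping to $[-n,n]$ gives a globally Lipschitz function and changes its mean by $o(1)$. By Gaussian concentration and a union bound, with probability $1-o(1)$,
$$|H_{v,a}+\kappa v_a|\le n^3\sqrt N\qquad\text{for all }v,a.\tag{9}$$

*Expansion of the weighted loss.* Assume (8) and (9), and fix any $z$. Put $b=n^2/\sqrt N$ and $\theta(u)=bZ(u)\sum_az_au_a$. Then $|\theta|\le n^4/\sqrt N\le1/2$, which gives the stated range of $w_z$. Let $L_v^\theta$ be the minimum loss in $K_v$ with weights $1+\theta$, which are proportional to $w_z$.

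Any member of $K_v$ has residual $r_v+e$ for some $e$, and $\sum r_ve\ge0$ by Proposition 1(i). Pointwise, $2\theta r_ve+(1+\theta)e^2\ge-2\theta^2r_v^2$. Expanding $\sum(1+\theta)(r_v+e)^2$, and taking $e=0$ for the upper bound, gives
$$-8n^8\le-2\sum\theta^2r_v^2\le L_v^\theta-L_v-\sum\theta r_v^2\le0 .$$
By (9),
$$\sum\theta r_v^2=b\sum_az_aH_{v,a}=-b\kappa\big(n-2d(v,z)\big)+O(n^6).$$
Hence, for every $v\ne z$,
$$L_v^\theta-L_z^\theta\ge\tfrac12n\sqrt N-16\sqrt{nN}-O(n^8)>0 .$$

(b) Put $\beta=2^{-n/2-2\rho}$, and keep $L$ unweighted. Use $Z^u$ and the event $\|Z\|_\infty,|\xi|\le n$ from the proof of Theorem 1.

Suppose $u$ is greedy for some weighting with values in $[1-\beta,1]$. Then $(1-\beta)L_u(Z)\le L_v(Z)$ for all $v$. Since $L_u(Z)\le n^2N$,
$$L_u(Z)\le L_v(Z)+\beta n^2N\le L_v(Z)+\eta .$$
Replacing $Z$ by $Z^u$ changes each unweighted loss by at most $4n^2\le\eta/2$. Therefore $u\in M_{\mathbf U}(Z^u)$, where $\mathbf U$ is regarded as a ball of radius $n$.

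Proposition 4 gives $\mathbb E|M_{\mathbf U}(Z)|\le2^{9\rho}+1$. So (7) holds with $G_w(Z)$ replaced by its union over all such weightings. The last step in the proof of Theorem 1, with $k=1$, completes the proof. ∎
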